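# Balance Has a Price: Tight Sample Bounds for Adaptive Gradient Correction via Joint Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient correction reduces the variance of a mini-batch gradient by subtracting a weighted snapshot gradient. The ideal weights give variance $V/n$ with $n$ samples, but they depend on all current gradients. We determine the cost of not knowing them, in a one-step model where all snapshot gradients and losses are free and $n$ current gradients may be queried. With $K$ coefficients, one per group of parameters, the cost is governed by a statistic $\Lambda\in[1,K]$ of the snapshot, its *joint leverage*. For $\Lambda\ge2$, the best mean squared error that can be guaranteed over such snapshots is
$$V\big/\big(n-\Theta(\Lambda\log(eK/\Lambda))\big).$$
The lower bound covers biased and adaptive rules. The upper bound is attained by an unbiased rule and does not depend on the sizes of the groups. For estimating the coefficients themselves, we obtain the sharp constant $\Lambda$ for every snapshot, provided that $n\gg K$ and that any $n$ samples carry a vanishing share of the leverage. For one shared coefficient, two gradients suffice in every dimension to match the ideal one-sample variance. In contrast, uniform mini-batches cannot guarantee any multiple of $V$, and any nonzero loss-based coefficient can make the variance larger than that of SGD.

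## 1 Introduction

Gradient correction uses the gradients at an old snapshot to remove noise from the current mini-batch gradient. SVRG [2] gives the old gradients weight one. Lei et al. [1] observed that this fails in sparse training, where old and new gradients are weakly correlated, and proposed AGENT, which adapts the weight.

The variance-minimizing weight is a regression coefficient. It depends on every current gradient and differs from one parameter to another. AGENT therefore shares one coefficient among all parameters, estimates it from losses, and shrinks it by a factor $\gamma$. It is not known how much of the ideal reduction any implementable method can recover.

***Question 1.*** *How close to the ideal correction can one get with $n$ current gradients?*

One might expect to lose a sample for every coefficient, which would put coordinatewise correction out of reach. However, one sample carries information about many coefficients at once. What matters is whether different coefficients need *different* samples, and this is a covering problem.

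***Question 2.*** *Are uniform mini-batches and loss information enough to reach this limit?*

They are not. A uniform batch can miss the few samples that determine a coefficient, and losses do not determine even its sign.

In this work, we answer both questions for a single gradient estimate, with the snapshot gradients treated as known. Write $P=\Lambda\ln(eK/\Lambda)$, with $\Lambda$ defined in Eq. (3).

- For $\Lambda\ge 2$, not knowing the coefficients costs $\Theta(P)$ samples of the batch in the worst case (Theorem 1).
- On every snapshot, the best coefficient estimate inflates the variance by a worst-case factor $1+(1+o(1))\Lambda/n$. This holds when $n\gg K$ and the leverage is not concentrated on $n$ samples (Theorem 2).
- With no restriction on $\Lambda$, the smallest batch that guarantees a fixed multiple of $V$ has exactly $K+1$ samples, whatever the dimension (Theorem 3).
- For smooth losses with bounded gradients, uniform batches incur an additive error, whose worst-case order we determine. No choice of $\gamma>0$ makes the loss-based coefficient safe (Theorem 4).

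## 2 Related Work

**Adaptive Gradient Correction:** The loss-based coefficient of AGENT [1] follows Deng et al. [4]. Yin et al. [3] study the ideal coordinatewise coefficients and replace them by a schedule, because computing them takes a full pass. Neither [1] nor [3] bounds the gap to the ideal correction. Oracle lower bounds for finite sums, most recently [5], are stated in terms of smoothness and do not address this gap.

**Estimated Control Variates:** With $q$ scalar controls and Gaussian data, least squares multiplies the ideal variance by $(n-2)/(n-q-2)$ [6]. Portier and Segers [7] allow $q$ to grow under a leverage condition, and Blanchet et al. [8] show that rare events limit regression adjustment. Designed sampling removes distributional assumptions. The Ermakov–Zolotukhin rule [9] attains the ideal one-sample variance with $q+1$ points. Regression to relative error $\varepsilon$ takes $O(q/\varepsilon)$ labels [10], or $O(q\log q+q/\varepsilon)$ labels for an unbiased fit [11]. Related cubature rules appear in [12, 13].

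These designs are built around one list of scalar features. Taking the $d$ coordinates of the snapshot gradient as that list requires at least $d$ samples in general. Our bounds exploit the fact that each group is regressed only on its own snapshot gradient.

**Tools:** Our $\Lambda$ is the total sensitivity of Langberg and Schulman [14], applied to the squared norms of the groups. We use sample splitting [15], defensive mixtures [16], shared rejection sampling as in [17], and the sample-then-repair construction of hitting sets [18]. The lower bound of Theorem 2 has the form of Mathé's bound for integration [19]. Theorem 3 extends the two-point case of [9] to vectors and uses a composition idea from [11].

## 3 Preliminaries: The Ideal Correction

Let $l=\frac1N\sum_i l_i$ be the training loss on $d$ active parameters, and let $g_i=\nabla l_i$. Fix a current point $\theta$ and a snapshot $\tilde\theta\neq\theta$. We write $\overline f=\frac1N\sum_i f_i$. Drawing from a *density* $q$ means choosing $i$ with probability $q_i/N$. Put
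$$X_i=g_i(\theta),\qquad \mu=\overline X,\qquad Y_i=g_i(\tilde\theta)-\nabla l(\tilde\theta).$$

The coordinates are split into $K$ groups, indicated by superscripts. AGENT has $K=1$, and coordinatewise correction has $K=d$. We assume throughout that $s_k^2=\overline{\|Y^k\|^2}>0$. For a batch $\mathbf B$ of $n$ independent uniform indices, the corrected gradient is
$$\hat g^k=\frac1n\sum_{i\in\mathbf B}\big(X_i^k-c_kY_i^k\big).\tag{1}$$

Let $c_k^*=\overline{\langle X^k,Y^k\rangle}/s_k^2$ and $r^k=X^k-\mu^k-c_k^*Y^k$. Then $\overline{r^k}=0$ and $\overline{\langle r^k,Y^k\rangle}=0$. The variance of (1) is $(V+\mathcal E(c))/n$, where
$$V=\sum_kV_k,\qquad V_k=\overline{\|r^k\|^2},\qquad \mathcal E(c)=\sum_ks_k^2(c_k-c_k^*)^2.\tag{2}$$

We call the list of snapshot gradients the *table*. Its leverages and *joint leverage* are
$$\lambda_i^k=\|Y_i^k\|^2/s_k^2,\qquad \lambda_i^*=\max_k\lambda_i^k,\qquad \Lambda=\overline{\lambda^*}.\tag{3}$$
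Each $\lambda^k$ has mean one, so $1\le\Lambda\le K$. The quantity $P=\Lambda\ln(eK/\Lambda)$ is nondecreasing in both arguments, and $\Lambda\le P\le K$.

A *rule* with batch size $n$ knows the table and all losses $l_i(\theta)$ and $l_i(\tilde\theta)$. It queries at most $n$ of the $X_i$, possibly adaptively and at random, and outputs any vector $\hat g$. It has *factor* $\rho$ on a table if
$$\mathbb E\|\hat g-\mu\|^2\le\rho V$$
for all differentiable losses with that table. Let $\rho^*(n,K,\Lambda)$ be the supremum of the best factor over all tables with at most $K$ groups and joint leverage at most $\Lambda$. Here $N$ and $d$ are unrestricted. We use the convention $1/x_+=\infty$ for $x\le0$.

## 4 Method

Algorithm 1 attains the upper bound in Theorem 1. Its formulas apply to each group separately, so we drop the index $k$. The sampled indices are shared among groups.

> **Algorithm 1: Gradient Correction with Joint Leverage**
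>
> **Input:** the table, the batch size $n$, and $\kappa=864$.
>
> 1. Draw a uniform index $i$. Through a shared pool (Lemma 4), draw for each group an index $j$ with target density $\|Y_j-Y_i\|^2/(s^2+\|Y_i\|^2)$. Set
> $$\mu_0=X_i-\frac{\langle X_j-X_i,\,Y_j-Y_i\rangle}{\|Y_j-Y_i\|^2}\,Y_i.$$
> 2. Choose $\nu>0$ such that $\overline{\lambda\mathbf 1\{\lambda\le\nu\}}$ and $\overline{\lambda\mathbf 1\{\lambda\ge\nu\}}$ are both at least $1/2$. Through an independent pool, draw $j'$ with target density proportional to $\lambda\mathbf 1\{\lambda\ge\nu\}$. Set $c_0=\langle X_{j'}-\mu_0,Y_{j'}\rangle/\|Y_{j'}\|^2$.
> 3. Let $m=\lfloor(n-4P-3)/2\rfloor$, $a=m-\kappa\Lambda$ and $\pi=a+\kappa\lambda^*$. Draw batches $\mathbf B_1,\mathbf B_2$, each of $m$ independent indices from the density $\pi/m$. Write $Q_bf=\sum_{i\in\mathbf B_b}f_i/\pi_i$.
> 4. For $b=1,2$, set
> $$\hat c_b=c_0+\frac{Q_b\langle X-\mu_0-c_0Y,\,Y\rangle}{s^2\max\{Q_b\lambda,\,1/4\}}.$$
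>
> **Output:** $\hat g=\mu_0+\tfrac12Q_1(X-\mu_0-\hat c_2Y)+\tfrac12Q_2(X-\mu_0-\hat c_1Y)$.

### 4.1 One Pool Serves All Coefficients

A rule with a finite factor must be exact whenever $V=0$. It must therefore obtain the information it needs about every group with probability one. Steps 1 and 2 do this with $O(P)$ samples, because a sample drawn according to $\lambda^*$ serves any given group with probability of order $1/\Lambda$.

### 4.2 Splitting at the Median Leverage

Step 3 oversamples high-leverage indices, which saves some variance on them. The saving pays for the error in the coefficients.

The median $\nu$ is what makes this work at every batch size. The crude estimate $c_0$ affects $\hat c_b$ only when $Q_b\lambda<1/4$. If $\nu$ is small, the lighter half of the leverage makes this event rare. If $\nu$ is large, then $c_0$ uses only indices on which the saving is large.

### 4.3 Connection to Other Estimators

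AGENT uses a uniform batch and a coefficient built from $\gamma\,\mathrm{Cov}(l_i(\theta),l_i(\tilde\theta))/\mathrm{Var}(l_i(\tilde\theta))$. Algorithm 1 uses neither losses nor shrinkage. Its indices depend only on the table, so the batches for a whole epoch can be drawn when the snapshot is taken.

## 5 Theoretical Justification

We use the assumptions of [1], in the per-sample form needed by its proof. All proofs are in Appendix A.

**Assumption 1** ($L$-smooth). Every $g_i$ is $L$-Lipschitz.

**Assumption 2** ($\sigma$-bounded). Every $g_i$ has norm at most $\sigma$ everywhere.

Put $\omega=\min\{\sigma,L\|\theta-\tilde\theta\|\}$. The upper bounds in Theorems 1–3 need neither assumption. The lower bounds hold even if the guarantee is required only under both assumptions, once the table is scaled to have rows of norm at most $\omega/40$. Scaling does not change $\Lambda$.

**Theorem 1.** *Let $2\le\Lambda\le K$, $P=\Lambda\ln(eK/\Lambda)$ and $C=18000$. For every $n$,*
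$$\frac1{(n-P/6)_+}\;\le\;\rho^*(n,K,\Lambda)\;\le\;\frac1{(n-CP)_+}.$$
*Moreover, on any table with joint leverage $\Lambda\ge1$ and for $n>CP$, Algorithm 1 is unbiased and satisfies $\mathbb E\|\hat g^k-\mu^k\|^2\le V_k/(n-CP)$ for every $k$.*

**Remark 1** (Convergence). Fix the mask, suppose that every snapshot has joint leverage at most $\Lambda$, and let $n>CP$. Take steps of size $\eta\le1/L$ along the output of Algorithm 1. By Assumption 1, the expected decrease of $l$ in step $t$ is at least $\frac\eta2\mathbb E\|\nabla l(\theta_t)\|^2-\frac{L\eta^2}{2(n-CP)}\mathbb EV^{(t)}$, where $V^{(t)}$ is the value of $V$ at that step. Summing gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla l(\theta_t)\|^2\le\frac{2(l(\theta_0)-\inf l)}{\eta T}+\frac{L\eta}{n-CP}\cdot\frac1T\sum_{t<T}\mathbb EV^{(t)}.$$
This is the usual bound for the ideal correction, with $n$ replaced by $n-CP$. Comparing with $c=0$ and $c=1$ shows that $V^{(t)}\le\min\{\sigma^2,L^2\|\theta_t-\tilde\theta\|^2\}$ under Assumptions 1–2.

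Theorem 1 is a worst case over tables. For the problem of estimating $c^*$, the joint leverage gives the exact constant on each table.

**Theorem 2.** *Fix any table. Let $\varepsilon_n$ be the share of $\sum_i\lambda_i^*$ carried by its $n$ largest terms. Let $\rho_c$ be the infimum of the $\rho$ for which some rule with $n$ queries outputs coefficients $\hat c$ with $\mathbb E\,\mathcal E(\hat c)\le\rho V$ for all losses with this table. Then*
$$\rho_c\ge\frac{(1-\varepsilon_n)^2\,\Lambda}{(\sqrt n+\sqrt K)^2}.$$
*For a universal constant $C'$ and $n\ge C'P$, we also have $\rho_c\le(1+C'\sqrt{P/n})\,\Lambda/n$. Hence $\rho_c=(1+o(1))\Lambda/n$ whenever $K/n\to0$ and $\varepsilon_n\to0$.*

When there are few coefficients, a different rule has small constants.

**Theorem 3.** *We have $\rho^*(n,K,K)=\infty$ for $n\le K$. For $n>K$,*
$$\frac1{n-K}\le\rho^*(n,K,K)\le\frac2{n-K+1},$$
*and the upper bound is achieved by an unbiased rule. In particular, $\rho^*(K+1,K,K)=1$.*

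**Remark 2** (One Shared Coefficient). In the setting of AGENT, two current gradients give an unbiased estimate with variance at most $V$, for any number of parameters. Both the number two and the constant one are optimal.

**Theorem 4.** *Suppose that Assumptions 1–2 hold.*

*(a) Let $n\ge2$ and $1\le\Lambda\le K$, and restrict the queries to $n$ independent uniform indices. On each table with joint leverage at most $\Lambda$, an unbiased rule achieves*
$$\mathbb E\|\hat g-\mu\|^2\le\frac Vn+\frac{4\omega^2\min\{\Lambda,n\}}{n^2}.$$
*On some such table with at most $K$ groups, every rule has an instance with $V=0$ and mean squared error at least $\omega^2\min\{\Lambda,n\}/(25600\,n^2)$.*

*(b) There is a table with $K=1$ and the following property. Let $c$ be computed from the table and the losses at $\theta$ and $\tilde\theta$, independently of the batch. Then on some instance with $V=0$ and loss correlation one, the variance of (1) is at least $1+\mathbb Ec^2$ times the variance of SGD, which is positive.*

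**Remark 3** (Comparison with AGENT). Section 4.2 of [1] argues that the scaling parameter keeps the variance below that of SGD when the coefficient is poorly estimated. Part (b) shows that Assumptions 1–2 do not imply this for any $\gamma>0$. Part (a) shows that no better formula for the coefficient can guarantee a multiple of $V$ unless the sampling also changes.

## 6 Examples

Both examples concern coordinatewise correction, so $K=d$.

**Light-tailed gradients:** Suppose that $\overline{\exp(\lambda^k/b)}\le2$ for every $k$. Jensen's inequality gives $e^{\Lambda/b}\le2d$, so $P\le b\ln(2d)\ln(ed)$. All $d$ coefficients together then cost $O(b\log^2(2d))$ samples.

**Sparse gradients:** Suppose that each coordinate of the snapshot gradient has constant magnitude on a fraction $p\in[1/d,1/2]$ of the samples and vanishes elsewhere. Then $\lambda_i^k\le(1+p)^2/(p(1-p))\le4.5/p$, so $P=O(p^{-1}\ln(epd))$.

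This order is necessary when $1/p$ is an even integer. Take the set system in the proof of Theorem 1 with $\Lambda=1/p$, and let its ground set be the whole data set. Let $X^k$ be the $k$-th snapshot coordinate times an independent random sign, so that $V=0$. A batch smaller than $\ln(epd)/(6p)$ misses the support of some coordinate and cannot determine the sign of its mean. No finite factor is then possible.

## 7 Discussion and Conclusion

In our one-step model, the ideal correction of [1, 3] can be matched at a cost of $O(\Lambda\log(eK/\Lambda))$ samples per batch. For $\Lambda\ge2$, no rule does better in the worst case. Many coefficients are cheap when they depend on the same samples, and expensive when each depends on its own rare samples. Two questions remain open. One is the factor of two in Theorem 3 for $n>K+1$. The other is empirical: how does $\Lambda$ change as a network is pruned?

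## A Appendix: Theoretical Proofs

### A.1 Analysis Framework

- First, we realize arbitrary small gradients by smooth losses whose values carry no information, and reduce lower bounds to Gaussian conditioning (Lemmas 1–2).
- Next, we show that a rule must spend part of its batch on a hitting set (Lemma 3).
- Then, we analyze the shared pool and the estimates in Algorithm 1 (Lemmas 4–6).
- Finally, we prove the two facts behind the rule of Theorem 3 (Lemmas 7–8).

### A.2 Lemmas

**Lemma 1.** *Let $X_i$ and $Z_i$ have norm at most $\omega/40$, and let $b_i\in\mathbb R$. There are losses satisfying Assumptions 1–2 with $g_i(\theta)=X_i$, $g_i(\tilde\theta)=Z_i$ and $l_i(\theta)=l_i(\tilde\theta)=b_i$.*

*Proof.* Let $h=\|\theta-\tilde\theta\|/2$ and $\phi_x(u)=\langle x,u\rangle(1-q)_+^2$, where $q=\|u\|^2/h^2$. For $q\le1$,
$$\nabla\phi_x=\big[(1-q)^2I-4(1-q)uu^\top/h^2\big]x.$$
The eigenvalues of the bracket are $(1-q)^2$ and $(1-q)(1-5q)$, so $\|\nabla\phi_x\|\le\|x\|$. The gradient vanishes at $q=1$. For $q<1$,
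$$\nabla^2\phi_x=-4(1-q)\big(xu^\top+ux^\top+\langle x,u\rangle I\big)/h^2+8\langle x,u\rangle uu^\top/h^4,$$
which has norm at most $20\|x\|/h$. Take $l_i(\vartheta)=b_i+\phi_{X_i}(\vartheta-\theta)+\phi_{Z_i}(\vartheta-\tilde\theta)$. The two open balls are disjoint, and $20(\omega/40)/h\le L$. ∎

**Lemma 2.** *Fix a table with rows of norm at most $\omega/40$. Let $\Phi$ be linear with $\|\Phi(X)\|\le\max_i\|X_i\|$. Suppose that a rule with $n$ queries estimates $\Phi(X)$ with mean squared error at most $\rho V$ under Assumptions 1–2. Then for every centered Gaussian array $X$,*
$$\rho\,\mathbb EV\ge\min_{|S|\le n}\operatorname{tr}\operatorname{Cov}\big(\Phi(X)\mid X_S\big).$$

*Proof.* Run the rule on $tX$, with all reported losses equal to zero. If it sees a row of norm above $\omega/40$, stop and output zero. Project the output onto the ball of radius $\omega/40$.

Let $F$ be the event that all rows of $tX$ lie in this ball. On $F$, Lemma 1 makes the instance admissible, and projection does not increase the error. The mean squared error is therefore at most
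$$\rho t^2\,\mathbb EV+\mathbb E\big[(\omega+t\|\Phi(X)\|)^2\mathbf 1_{F^c}\big].$$
By Gaussian tails, the last term is $o(t^2)$ as $t\to0$.

Given the seed and transcript of the rule, $X$ has the Gaussian law obtained by conditioning on the queried rows. Its covariance depends only on the queried set. The error is thus at least $t^2$ times the stated minimum. Divide by $t^2$ and let $t\to0$. ∎

**Lemma 3.** *Let $A_1,\dots,A_K$ be nonempty subsets of $\{1,\dots,u\}$, and let $\tau$ be the least size of a set meeting all of them. Consider the table with scalar groups $g_i^k(\tilde\theta)=\epsilon\mathbf 1\{i\in A_k\}$, where $\epsilon=\omega/(40\sqrt K)$. As $N\to\infty$, the lower limit of its best factor is at least $1/(n-\tau)_+$.*

*Proof.* Apply Lemma 2 with $\Phi(X)=\mu$ and
$$X_i^k=\beta_k\mathbf 1\{i\in A_k\}+(\beta_0+\xi_i)\mathbf 1\{k=1\}.$$
All variables are independent centered Gaussians. Each $\beta_k$, including $\beta_0$, has variance $N^3$. The variance of $\xi_i$ is $\sqrt N$ for $i\le u$ and $1$ otherwise. Since $V\le\overline{\xi^2}$, we have $\mathbb EV\le1+u/\sqrt N$.

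If $S$ misses some $A_k$, then $\beta_k$ is unobserved. The conditional variance of $\mu^k$ is then at least $N^3/N^2=N$.

Otherwise $S$ has at most $n-\tau$ indices above $u$. Condition also on $\beta_1,\dots,\beta_K$. The unknown part of $\mu^1$ is
$$(1-|S|/N)\,\beta_0+\frac1N\sum_{i\notin S}\xi_i,$$
and its two terms are conditionally independent. The posterior precision of $\beta_0$ is at most $N^{-3}+u/\sqrt N+n-\tau$. Hence, for $N>\max\{n,u\}$,
$$\rho\Big(1+\frac u{\sqrt N}\Big)\ge\min\Big\{N,\ \frac{(1-n/N)^2}{(n-\tau)_++u/\sqrt N+N^{-3}}\Big\}.$$
Let $N\to\infty$. ∎

**Lemma 4** (Shared pool). *Let $q^1,\dots,q^K$ be densities, all bounded pointwise by a function $H$ with $\overline H\le2\Lambda$. There are random indices $j_1,\dots,j_K$ taking at most $2P+1$ distinct values, such that $j_k$ has density at most $2q^k$.*

*Proof.* Draw a pool of $\ell=\lceil2\Lambda\ln(K/\Lambda)\rceil$ independent indices from $H/\overline H$. Group $k$ scans the pool, accepts an index $i$ with probability $q_i^k/H_i$, and keeps its first acceptance. If it accepts none, it makes a private draw from $q^k$. Its index then has density exactly $q^k$.

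Each trial succeeds with probability $1/\overline H$. The expected number of private draws is therefore at most $Ke^{-\ell/(2\Lambda)}\le\Lambda$. Repeat the whole procedure until there are at most $2\Lambda$ private draws. This conditions on an event of probability at least $1/2$, so each density at most doubles. Finally, $\ell+2\Lambda\le2P+1$. ∎

No current gradient is queried while the pool is drawn. In Step 1 of Algorithm 1 we may take $H=1+\lambda^*$, because
$$\|Y_j-Y_i\|^2\le s^2\big(\sqrt{\lambda_j}+\sqrt{\lambda_i}\big)^2\le s^2(1+\lambda_j)(1+\lambda_i).$$
In Step 2 we may take $H=2\lambda^*$. The algorithm thus makes at most $4P+3+2m\le n$ queries. The remaining lemmas concern a fixed group $k$.

**Lemma 5.** *The error $\delta=\mu-\mu_0$ of Step 1 satisfies $\mathbb E\|\delta\|^2\le9V_k$.*

*Proof.* We have $\mu_0-\mu=r_i-\chi Y_i$ with $|\chi|\le\|r_j-r_i\|/\|Y_j-Y_i\|$. By Lemma 4,
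$$\mathbb E[\chi^2\mid i]\le\frac{2(V_k+\|r_i\|^2)}{s^2+\|Y_i\|^2}.$$
Thus $\mathbb E\|\chi Y_i\|^2\le4V_k$, and Minkowski's inequality finishes the proof. ∎

Assume that $a>0$. For either batch, $\mathbb E\,Qf=\overline f$ and
$$\mathbb E\langle Qf-\overline f,\;Qf'-\overline{f'}\rangle=\overline{\langle f,f'\rangle/\pi}-\langle\overline f,\overline{f'}\rangle/m.\tag{4}$$
Condition on Step 1, and define
$$e=r+\delta=X-\mu_0-c^*Y,\qquad z=\kappa\lambda^*/\pi\in[0,1],\qquad W=\overline{z\|e\|^2}.$$
Then $\overline e=\delta$, $\overline{\langle e,Y\rangle}=0$ and $1/\pi=(1-z)/a$.

**Lemma 6.** *Conditionally on Step 1, $s^2\,\mathbb E(\hat c_b-c^*)^2\le W/9$.*

*Proof.* Let $D=\max\{Q_b\lambda,1/4\}$. Then
$$\hat c_b-c^*=\frac{Q_b\langle e,Y\rangle}{s^2D}+(c_0-c^*)\Big(1-\frac{Q_b\lambda}D\Big).\tag{5}$$
By (4), $s^2$ times the second moment of the first term is at most $16\,\overline{\lambda\|e\|^2/\pi}\le16W/\kappa$.

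The second term has magnitude at most $|c_0-c^*|\,\mathbf 1\{Q_b\lambda<1/4\}$, and these two factors are independent. We have $s^2(c_0-c^*)^2\le\|e_{j'}\|^2/\lambda_{j'}$, and $j'$ has density at most $4\lambda\mathbf 1\{\lambda\ge\nu\}$. Therefore
$$s^2\,\mathbb E(c_0-c^*)^2\le4\,\overline{\|e\|^2\mathbf 1\{\lambda\ge\nu\}}.\tag{6}$$

Put $\zeta=\nu/(a+\kappa\nu)$ and $f=\lambda\mathbf 1\{\lambda\le\nu\}$, so that $\overline f\ge1/2$. Where $\lambda\le\nu$ we have $\lambda/\pi\le\zeta$, and hence $\operatorname{Var}(Q_bf)\le\zeta\overline f$. By Chebyshev's inequality,
$$\Pr(Q_b\lambda<1/4)\le\Pr(Q_bf<\overline f/2)\le4\zeta/\overline f\le8\zeta.$$
Where $\lambda\ge\nu$ we have $z\ge\kappa\zeta$. With (6), this shows that $s^2$ times the second moment of the second term of (5) is at most $32W/\kappa$. The total is at most $2(16+32)W/\kappa=W/9$. ∎

**Lemma 7.** *There is a random pair $(i,j)$ such that $i$ is uniform and each unordered pair $\{i,j\}$ has probability $\|Y_i-Y_j\|^2/(N^2s^2)$.*

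*Proof.* These masses sum to one. We send the mass of each pair to its two endpoints, with capacity $1/N$ at each index. The pairs inside a set $A$ have total mass at most
$$\frac{|A|\sum_{i\in A}\|Y_i\|^2}{N^2s^2}\le\frac{|A|}N.$$
By the max-flow min-cut theorem, all the mass can be sent. Every capacity is then filled. Let $i$ be the receiving endpoint. ∎

For vectors $u,v$, define the symmetric bilinear map
$$J(u,v)=uv^\top+vu^\top-\langle u,v\rangle I.$$
It satisfies $J(u,v)v=\|v\|^2u$.

**Lemma 8.** *For any vectors $r,r',y,y'$, the number*
$$\Psi=\|r\|^2\|y'\|^2+\|r'\|^2\|y\|^2-2\langle r,r'\rangle\langle y,y'\rangle-2\langle r,y\rangle\langle r',y'\rangle+2\langle r,y'\rangle\langle r',y\rangle$$
*is nonnegative, and $\big\|[J(r,y')-J(r',y)](y'-y)\big\|^2\le\Psi\,\|y'-y\|^2$.*

*Proof.* Let $G=ry'^\top-r'y^\top$. The matrix in brackets is $G+G^\top-(\operatorname{tr}G)I$, and expansion gives $\Psi=\frac12\|G+G^\top\|_F^2-(\operatorname{tr}G)^2$.

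Choose a plane through the origin containing $y$ and $y'$, adding a zero coordinate if the dimension is one. In an orthonormal basis that starts with this plane,
$$G=\begin{pmatrix}G_1&0\\G_2&0\end{pmatrix}.$$
The $2\times2$ matrix $G_0=G_1+G_1^\top-(\operatorname{tr}G_1)I$ is symmetric and traceless. Hence $\|G_0v\|^2=\frac12\|G_0\|_F^2\|v\|^2$. Also $\Psi=\frac12\|G_0\|_F^2+\|G_2\|_F^2$. The matrix in brackets maps a vector $v$ of the plane to $(G_0v,G_2v)$, which proves both claims. ∎

### A.3 Theorems

#### Proof of Theorem 1

*Lower bound.* Let $b=\lfloor\Lambda/2\rfloor\ge\Lambda/4$. Let $t$ be the largest integer with $b4^t/2\le K$. Since $2b\le K$, we have $t\ge1$.

Take $b$ disjoint blocks of $2t$ indices, so that $u=2tb$. Let the sets $A_k$ be all $t$-element subsets of each block. There are $b\binom{2t}t\le b4^t/2\le K$ sets. A hitting set needs $t+1$ indices from each block, so
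$$\tau=b(t+1)>\frac\Lambda4\log_4\frac{4K}\Lambda\ge\frac P6.$$

In the table of Lemma 3, $\lambda^k$ equals $(N-t)/t$ on $A_k$ and $t/(N-t)$ elsewhere. For $N\ge u$, its joint leverage is
$$\frac uN\cdot\frac{N-t}t+\frac{N-u}N\cdot\frac t{N-t}\le2b-\frac uN+\frac tN\le\Lambda.$$
Lemma 3 gives the bound.

*Upper bound.* By monotonicity of $P$, we may let $K$ and $\Lambda$ be those of the table. We have $2m\ge n-9P$. Thus $n>CP$ gives $2m-20\kappa\Lambda\ge n-CP>0$, and in particular $a>0$.

Each batch is independent of $\mu_0$ and of the coefficient used with it, and $\overline Y=0$. The output is therefore unbiased.

Condition on Step 1 and write $\Delta_b=\hat c_b-c^*$. Then $\hat g-\mu=U-U'$, where
$$U=\tfrac12(Q_1e+Q_2e)-\delta,\qquad U'=\tfrac12(\Delta_2Q_1Y+\Delta_1Q_2Y).$$
By (4) and $1/\pi=(1-z)/a$,
$$\mathbb E\|U\|^2=\frac{V_k-W}{2a}+\frac{\|\delta\|^2}2\Big(\frac1a-\frac1m\Big).$$
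Since $\Delta_2$ is independent of $Q_1$ and $\mathbb E\|Q_1Y\|^2\le s^2/a$, Lemma 6 gives
$$\mathbb E\|U'\|^2\le\mathbb E\|\Delta_2Q_1Y\|^2\le\frac W{9a}.$$

For the cross term, $\mathbb E\langle Q_2e-\delta,\Delta_2Q_1Y\rangle=0$, because $Q_1Y$ is centered and independent of the other factors. The same holds with the batches exchanged. The two remaining terms give
$$2\,\mathbb E\langle U,U'\rangle=\mathbb E\Delta_1\cdot\overline{\langle e,Y\rangle/\pi}=-\frac{\mathbb E\Delta_1}a\,\overline{z\langle e,Y\rangle}.$$
By Cauchy–Schwarz, $|\overline{z\langle e,Y\rangle}|\le s\sqrt W$. Lemma 6 then bounds the magnitude of the cross term by $W/(3a)$.

The coefficient of $W/a$ in the sum is $-\frac12+\frac19+\frac13<0$, so we may drop these terms. Put $x=\kappa\Lambda/m<1/10$ and average over Step 1 using Lemma 5:
$$\mathbb E\|\hat g^k-\mu^k\|^2\le\frac{V_k}{2m}\cdot\frac{1+9x}{1-x}\le\frac{V_k}{2m(1-10x)}\le\frac{V_k}{n-CP}.\qquad∎$$

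#### Proof of Theorem 2

*Lower bound.* Let $\Phi(X)=(s_kc_k^*)_k$. By Cauchy–Schwarz, $\|\Phi(X)\|^2\le\overline{\|X\|^2}$, so Lemma 2 applies. Assign each index $i$ to a group $k(i)$ with $\lambda_i^{k(i)}=\lambda_i^*$. Take independent $\beta_k\sim\mathcal N(0,v)$ and $\xi_i\sim\mathcal N(0,1)$, and set
$$X_i^k=\mathbf 1\{k(i)=k\}\,(\beta_k+\xi_i)\,Y_i^k/s_k.$$
Then
$$\mathbb EV\le(1+v)\Lambda,\qquad s_kc_k^*=\frac1N\sum_{k(i)=k}\lambda_i^*(\beta_k+\xi_i).$$

Suppose that $S$ contains $n_k$ indices assigned to $k$. Let $\Lambda_k=\frac1N\sum_{i\notin S,\,k(i)=k}\lambda_i^*$. The posterior variance of $\beta_k$ is at least $1/(n_k+1/v)$, and the unqueried $\xi_i$ remain independent of it. The trace in Lemma 2 is therefore at least
$$\sum_k\frac{\Lambda_k^2}{n_k+1/v}\ge\frac{(\sum_k\Lambda_k)^2}{n+K/v}\ge\frac{(1-\varepsilon_n)^2\Lambda^2}{n+K/v}.$$
For $v=\sqrt{K/n}$ we have $(1+v)(n+K/v)=(\sqrt n+\sqrt K)^2$, which gives the bound.

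*Upper bound.* Given estimates $\mu_0$ and $c$, draw $m$ fresh indices from $\lambda^*/\Lambda$ and update
$$c'=c+\frac{\Lambda}{ms^2}\sum_{i\text{ drawn}}\frac{\langle X_i-\mu_0-cY_i,\,Y_i\rangle}{\lambda_i^*}.$$
Its conditional mean is $c^*$. Since $\lambda\le\lambda^*$, conditionally on $\mu_0$ and $c$,
$$s^2\,\mathbb E(c'-c^*)^2\le\frac\Lambda m\Big(V_k+\|\mu-\mu_0\|^2+s^2(c-c^*)^2\Big).\tag{7}$$

Let $n_0=\lceil\sqrt{nP}\rceil$, which is at least $2CP$ when $C'$ is large. We use four independent stages.

1. Obtain $\mu_0$ as the output of Algorithm 1 with $n_0$ samples. Its mean squared error is at most $2V_k/n_0\le V_k$.
2. Run Step 2 with this $\mu_0$. By (6), $s^2\,\mathbb E(c_0-c^*)^2\le8V_k$.
3. Update with $m=n_0$. By (7), this error becomes at most $10\Lambda V_k/n_0$.
4. Update with the remaining $m\ge n-2n_0-2P-1$ samples.

The final error is at most
$$\frac{\Lambda V_k}m\Big(1+\frac{12\Lambda}{n_0}\Big)=\Big(1+O\big(\sqrt{P/n}\big)\Big)\frac{\Lambda V_k}n.$$
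Sum over $k$. The asymptotic statement follows because $P\le K$. ∎

#### Proof of Theorem 3

The lower bounds follow from Lemma 3 with $A_k=\{k\}$.

For the upper bound, let $m=n-K$ and draw independent uniform indices $i_1,\dots,i_m$. For each group, draw a partner for $i_1$ from the conditional law in Lemma 7. This uses at most $n$ queries.

Fix a group, and arrange its $m+1$ indices in uniformly random order. Relative to independent uniform sampling, their density is proportional to $\sum_{\alpha<\beta}\|Y_\alpha-Y_\beta\|^2$, where $\alpha,\beta$ run over positions. It is therefore proportional to $\sum_\alpha\|Y_\alpha-Y_{-\alpha}\|^2$, where $Y_{-\alpha}$ is the average over the other $m$ positions.

Choose $\alpha$ with probability proportional to its term in this sum. Let $(x',y',r')$ be the values of $(X,Y,r)$ at $\alpha$, and let $(x,y,r)$ be their averages over the other positions. With $D=y'-y$, the chosen index and the others have joint density
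$$\frac{\|D\|^2}{s^2(1+1/m)}$$
relative to independent uniform sampling. Denote expectation under independent uniform sampling by $\mathbb E_0$. Output
$$\hat g=\frac{[J(x,y')-J(x',y)]\,D}{\|D\|^2}.$$

Substitute $x=\mu+c^*y+r$ and $x'=\mu+c^*y'+r'$. The terms in $c^*$ cancel by symmetry of $J$, and $J(\mu,D)D=\|D\|^2\mu$. Thus
$$\hat g-\mu=\frac{[J(r,y')-J(r',y)]\,D}{\|D\|^2}.$$

The bias is proportional to
$$\mathbb E_0\big[\|y'\|^2r-J(r,y')y-J(r',y)y'+\|y\|^2r'\big].$$
This vanishes because $(r,y)$ and $(r',y')$ are independent and centered under $\mathbb E_0$.

For the variance, let $M=\frac1N\sum_ir_iY_i^\top$. Then $\mathbb E_0\,r'y'^\top=M$ and $\mathbb E_0\,ry^\top=M/m$, so
$$\mathbb E_0\Psi=\frac2m\Big(s^2V_k-\|M\|_F^2-(\operatorname{tr}M)^2+\operatorname{tr}(M^2)\Big)\le\frac{2s^2V_k}m.$$
By Lemma 8,
$$\mathbb E\|\hat g^k-\mu^k\|^2\le\frac{\mathbb E_0\Psi}{s^2(1+1/m)}\le\frac{2V_k}{m+1}.$$
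Sum over $k$. ∎

#### Proof of Theorem 4

*(a) Upper bound.* We may assume that $\|X_i\|\le\omega$. Indeed, if $\omega<\sigma$, replace $X_i$ by $X_i-g_i(\tilde\theta)$ and add $\nabla l(\tilde\theta)$ to the output. This leaves $V$ unchanged. The batch mean has variance at most $\omega^2/n$, which settles the case $\Lambda\ge n$.

Otherwise, in each group, correct the sample at position $\alpha$ with the leave-one-out coefficient
$$\frac1{(n-1)s^2}\sum_{\beta\ne\alpha}\langle X_\beta,Y_\beta\rangle.$$
The variable $\xi=\langle X,Y\rangle/s^2-c^*$ is centered, and the error of the estimate is
$$\frac1n\sum_\alpha r_\alpha-\frac1{n(n-1)}\sum_{\alpha<\beta}\big(\xi_\beta Y_\alpha+\xi_\alpha Y_\beta\big).$$
All summands are centered and pairwise orthogonal. Each pair term has second moment at most $4s^2\,\overline{\xi^2}\le4\,\overline{\lambda^k\|X^k\|^2}$. Also
$$\sum_k\overline{\lambda^k\|X^k\|^2}\le\overline{\lambda^*\|X\|^2}\le\Lambda\omega^2.$$
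The variance is therefore at most $V/n+2\Lambda\omega^2/(n(n-1))\le V/n+4\Lambda\omega^2/n^2$.

*(a) Lower bound.* Let $N$ be a multiple of $2n$. Take $t=\min\{\lfloor\Lambda\rfloor,n\}$ disjoint sets $A_k$ of size $N/(2n)$, and let $g_i^k(\tilde\theta)=\frac\omega{40}\mathbf 1\{i\in A_k\}$. This table has $t$ groups, so its joint leverage is at most $\Lambda$.

Let $X^k$ be the $k$-th snapshot coordinate times an independent random sign. Then $V=0$, and by Lemma 1 the losses reveal nothing about the signs. The batch misses $A_k$ with probability $(1-1/(2n))^n\ge1/2$. In that case $\mu^k$ has conditional variance $(\omega/(80n))^2$. The average error is at least $t\omega^2/(12800n^2)$, and $t\ge\min\{\Lambda,n\}/2$.

*(b)* Let $d=1$, and let $g_i(\tilde\theta)=\pm\omega/40$, with each sign on half of the samples. Consider the two instances $X=Y$ and $X=-Y$. Realize both by Lemma 1 with the same nonconstant values $b_i$. Both have $V=0$ and loss correlation one, and $c$ has the same law on both. Relative to SGD, the variances of (1) are $\mathbb E(1-c)^2$ and $\mathbb E(1+c)^2$. Their average is $1+\mathbb Ec^2$. ∎

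## B Limitations

**Scope.** The lower bounds concern one gradient estimate. They are not lower bounds on the number of training iterations. We treat standard training, with the mask fixed during the estimate.

**Cost model.** Only current gradients are counted. The rules of Theorems 1–3 need access to per-sample snapshot gradients, by storage or recomputation. The rule of Theorem 4(a) stores only the $K$ numbers $s_k^2$ beyond what AGENT stores.

**Constants.** The constants in Theorems 1 and 2 are large and have not been optimized. We report no experiments.
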